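# Degree-Free Generalization Bounds for Max-Margin Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin bound of Taskar, Guestrin, Chatalbashev and Koller for Markov networks has complexity term $q^2R_c^2\ln(mN_cV_c)$. Here $q$ is the number of cliques that meet at a variable and $R_c$ is the norm of a clique's features. We show that, for the main classes of networks, the product $qR_c$ can be replaced by the *sensitivity* $\rho$, which measures how far the joint feature vector moves when one label changes. The complexity term becomes $\rho^2\ln L$ for pairwise networks of any topology with $L$ variables and a fixed number of labels. It becomes $\rho^2\ln(LV)$ for pairwise associative networks with $V$ labels and per-label weights, and $\rho^2\ln V$ for networks of bounded tree-width. On dense networks the gain can be a factor of $L$. We prove matching lower bounds for pairwise and for low-tree-width networks. We also show that the replacement fails, even up to polylogarithmic factors, for cliques of three variables and for general pairwise potentials with many labels.

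**Keywords:** Markov networks, structured classification, margin bounds, Gaussian width, locally decodable codes

## 1. Introduction

A margin bound for a linear classifier compares the margin with the length of the feature vectors. In structured classification there are several lengths to choose from. The features of an example are a sum over the cliques of a network, and the required margin grows with the number of wrong labels. The natural length is therefore the change in the features caused by one wrong label.

Existing uniform bounds do not use this length. Theorem 9.1 of Taskar et al. charges the full norm $R_c$ for each of the $q$ cliques that contain a variable. The later bounds of Cortes et al. (2016) and Mustafa et al. (2021) likewise add up the norms of the individual cliques. This treats all the clique features as if they pointed in the same direction, and it makes the sample size quadratic in the degree of the network.

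We prove bounds in terms of the actual change. For low-tree-width networks, a telescoping sum suffices. Our main result concerns pairwise networks of arbitrary topology, where one label may interact with all the others. For these we use a matrix concentration inequality, and the size of the network enters only through a logarithm. We also show that the result does not extend to triples, where locally decodable codes give counterexamples.

Sec. 2 fixes notation. We state the upper bounds in Sec. 3 and the lower bounds in Sec. 4, and then turn to related work (Sec. 5) and open questions (Sec. 6). The proofs are in the appendices.

## 2. Markov networks

### 2.1 Representation

An input $\mathbf x$ determines $L$ label variables, each with at least $2$ and at most $V$ values, and a family of cliques that carry basis functions. The joint feature vector is
$$\mathbf f(\mathbf x,\mathbf y)=\sum_c\mathbf f_c(\mathbf x,\mathbf y_c)\in\mathbb R^n .$$
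Weights $\mathbf w$ predict $h_{\mathbf w}(\mathbf x)=\arg\max_{\mathbf y}\mathbf w^\top\mathbf f(\mathbf x,\mathbf y)$, with ties broken by a fixed rule.

There are at most $N_c$ cliques, each with at most $V_c$ assignments and with $\|\mathbf f_c\|\le R_c$. Each variable lies in at most $q$ cliques. Two variables are neighbors if they share a clique. Let $\kappa$ be the least integer such that, for every input, the variables can be ordered so that each has at most $\kappa-1$ earlier neighbors. Then $\kappa$ is at most the tree-width plus one.

A network is *pairwise* if its cliques have at most two variables. We single out the associative pairwise networks that have separate edge weights for each label.

**Definition 2.1 (Per-label associative network)** *A pairwise network with a common label set is* per-label associative *if its edge features are*
$$\mathbf f_{uv}(\mathbf x,y_u,y_v)=\mathbb 1(y_u=y_v)\,\mathbf e_{y_u}\otimes\mathbf x_{uv},$$
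*where $\mathbf x_{uv}$ has non-negative entries, and its node features occupy separate coordinates.*

### 2.2 Per-label loss

Let $\ell^H$ be the Hamming distance. For an example $(\mathbf x,\mathbf y)$, write $\Delta\mathbf f(\mathbf y')=\mathbf f(\mathbf x,\mathbf y)-\mathbf f(\mathbf x,\mathbf y')$. We use the same two losses as Taskar et al.:
$$\mathcal L(\mathbf w,\mathbf x,\mathbf y)=\frac{\ell^H(\mathbf y,h_{\mathbf w}(\mathbf x))}{L},\qquad
\mathcal L^\gamma(\mathbf w,\mathbf x,\mathbf y)=\max_{\mathbf y':\ \mathbf w^\top\Delta\mathbf f(\mathbf y')\le\gamma\ell^H(\mathbf y,\mathbf y')}\frac{\ell^H(\mathbf y,\mathbf y')}{L}.$$
For a sample $S$ of $m$ independent examples from a distribution $D$, we seek bounds of the form
$$\mathbf E_D[\mathcal L(\mathbf w,\mathbf x,\mathbf y)]\le\mathbf E_S[\mathcal L^\gamma(\mathbf w,\mathbf x,\mathbf y)]+\sqrt{\frac Km\left[\Gamma\,\frac{\|\mathbf w\|^2}{\gamma^2}+\ln\frac2\delta\right]}.\tag{1}$$
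Theorem 9.1 of Taskar et al. is such a bound, with
$$\Gamma=q^2R_c^2\,(\ln m+\ln N_c+\ln V_c).\tag{2}$$

### 2.3 Sensitivity

**Definition 2.2 (Sensitivity)** *Let $\rho_v(\mathbf x)$ be the maximum of $\|\mathbf f(\mathbf x,\mathbf y)-\mathbf f(\mathbf x,\mathbf y')\|$ over assignments that differ only at variable $v$. The* sensitivity *$\rho$ is given by*
$$\rho^2=\sup_{\mathbf x}\frac1L\sum_v\rho_v(\mathbf x)^2 .$$

The triangle inequality gives $\rho\le2qR_c$. Unlike $qR_c$, the sensitivity does not depend on how $\mathbf f$ is split among the cliques.

We write $L$ as if it were fixed. If the number of variables depends on the input, each example is normalized by its own length. The proof of Theorem 3.1 is then unchanged, and $L$ in its statement is the maximum length.

## 3. Generalization bound

**Theorem 3.1** *There are an absolute constant $K$ and constants $C_s$, depending only on the integer $s\ge1$, such that the following holds. Let $\Gamma$ be given by any row of the table that applies to the model.*

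| | Networks | $\Gamma$ |
|---|---|---|
| (a) | pairwise, any topology | $\rho^2\,V\ln(LV)$ |
| (b) | per-label associative, any topology | $\rho^2\ln(LV)$ |
| (c) | all | $\rho^2\kappa\ln V$ |
| (d) | all | $q^2R_c^2\ln V$ |
| (e) | cliques of at most $2s$ variables | $C_s\,\rho^2\,VL^{1-1/s}\ln(LV)$ |

*Then for every $D$, $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Eq. (1) holds simultaneously for all $\mathbf w$ and all $\gamma>0$.*

**Proof:** The argument is given in Appendix A. ∎

Row (d) improves on Eq. (2) for every network: $\ln m$ and $\ln N_c$ disappear, and $\ln V_c$ becomes $\ln V$ however large the cliques are. The other rows remove the degree. For binary pairwise networks, row (a) gives $\Gamma=O(\rho^2\ln 2L)$. For trees of any degree, row (c) gives $\Gamma=O(\rho^2\ln V)$.

As an example, place $L$ variables on a circle and connect every pair by an associative edge, with one weight for each label and each distance. Thus $\mathbf x_{uv}=\mathbf e_{\mathrm{dist}(u,v)}$. Let the node features have norm at most $1$. Then $q=L$ and $R_c=1$, so Eq. (2) is of order $L^2\ln(mLV)$. The later bounds discussed in Sec. 5.1 are also at least of order $L^2$. Each distance occurs at most twice at a node, so $\rho^2\le2L+4$, and row (b) gives $O(L\ln(LV))$. The sufficient sample size falls by a factor of order $L$.

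The proof has two steps. We first show that Eq. (1) follows from a bound on the Gaussian width of the features of a Hamming ball. We then estimate this width. In a pairwise network, the score under Gaussian weights is a random quadratic form. The sensitivity controls the second moment of its matrix only on vectors that encode assignments. A change of norm converts this information into the spectral condition required by the matrix Khintchine inequality.

## 4. Lower bounds

**Theorem 4.1** *There are absolute constants $c>0$ and $K'$ with the following property. In each setting below, and for every integer $\Lambda\ge1$, there are a model with $\rho\le1$ and a distribution $D$ such that, for every $m$, with probability at least $c$ some $\mathbf w$ with $\|\mathbf w\|^2\le K'\Lambda$ satisfies*
$$\mathbf E_D[\mathcal L(\mathbf w,\mathbf x,\mathbf y)]\ge\mathbf E_S[\mathcal L^1(\mathbf w,\mathbf x,\mathbf y)]+c\min\Big\{1,\sqrt{J\Lambda/m}\Big\}.$$

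- *(a) $J\ge1$ is any integer, the network is pairwise, $V=3$ and $L=2^J$.*
- *(b) The network is one clique of any size $\kappa$, $V\ge3$ is arbitrary, and $J\ge c\,\kappa\ln V$.*
- *(c) $J\ge1$ is any integer, cliques have at most three variables, $V$ is an absolute constant, and $\ln L\le J^{o(1)}$ as $J\to\infty$.*
- *(d) $J\ge1$ is any integer, the network is pairwise, and $\ln(LV)\le J^{o(1)}$ as $J\to\infty$.*

**Proof:** The constructions are given in Appendix B. ∎

Part (a) shows that $\rho^2\ln L$ is the optimal order of $\Gamma$ for pairwise networks with three labels. Part (b) shows that $\rho^2\kappa\ln V$ is optimal for every $\kappa$ and every $V\ge3$. Both match Theorem 3.1 in the dependence on $m$ and on $\|\mathbf w\|/\gamma$ as well.

Parts (c) and (d) show that the first two rows of Theorem 3.1 need restrictions on the cliques and on the potentials. Take $\Lambda=1$ and $m=J$. The gap is then constant, while every fixed power of $\ln(mN_cV_c)$ is $o(m)$. So for these networks $qR_c$ cannot be replaced by $\rho$ in Eq. (2), even if the logarithm is raised to an arbitrary power.

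## 5. Related Work

### 5.1 Margin bounds

Taskar et al. prove Eq. (2) by covering the values of all clique potentials. Cortes et al. (2016) use a vector contraction inequality. With a per-label normalization, their bound for linear models corresponds to $\Gamma=(N_cR_c/L)^2V_c$, and they indicate how the last factor can be reduced. Mustafa et al. (2021) obtain $(N_cR_c/L)^2$ times three logarithmic factors. Both papers allow general losses and use a clipped hinge as the empirical loss.

The ratio $N_c/L$ is of order $q$ on regular pairwise networks, so these bounds are quadratic in the degree. On very unbalanced networks, such as stars, $N_cR_c/L$ can be smaller than $\rho$. Remark A.4 shows that our argument also gives a bound in terms of that quantity.

Mustafa et al. also prove bounds in expectation for two particular algorithms, in terms of the norm of the joint features. Those bounds are not uniform over $\mathbf w$. London et al. (2016) use stability under single-variable changes to obtain rates that improve with $L$ when the variables within an example are weakly dependent. We make no such assumption.

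Gaussian perturbation of the weights comes from the PAC-Bayesian margin analyses of Langford and Shawe-Taylor (2002) and McAllester (2007). Larsen and Schalburg (2025) combine a random perturbation with the contraction principle to obtain tight bounds for binary halfspaces. Lemma A.2 uses a similar combination at each error level.

### 5.2 Gaussian width and codes

The result closest to our width estimates is that of Briët and Gopi (2020). They bound the Gaussian width of polynomial images of the Boolean cube, assuming that the coefficients are $0$ or $1$ and that each variable occurs in few monomials of each coordinate. We take from them the use of the matrix Khintchine inequality and of tensor powers, and the exponent $1-1/s$ is the same as theirs. They trace these ideas to Kerenidis and de Wolf (2004). Our estimates assume only that the vector-valued map has bounded sensitivity, and they hold on Hamming balls of every radius.

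The change of norm in Lemma A.5 adapts the diagonal reweighting of Hsieh et al. (2023). Partial contractions like those in Appendix A.4 serve as variance parameters in Bandeira et al. (2024).

Briët et al. (2017) relate large Gaussian width to locally decodable codes. To turn such codes into a generalization gap, we add a proximity test that forces high-scoring assignments to lie near codewords. Our two elementary lower bounds use one coordinate for each subset of the inputs, in the manner of Daniely and Shalev-Shwartz (2014).

## 6. Discussion

In low-tree-width networks, and in pairwise networks with few labels or per-label associative potentials, the degree affects the margin bound only through the sensitivity of the features. Several questions remain open. The optimal dependence on $V$ for general pairwise potentials is unknown. For triples with a fixed label set, the worst-case value of $\Gamma/\rho^2$ exceeds every power of $\ln L$ and is $O(\sqrt L\ln L)$, which leaves a wide gap. Our lower bounds use at least three labels. Finally, like the original theorem, our bounds concern exact inference and do not cover prediction by linear programming relaxations that are not tight.

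## Appendix A. Proof of Theorem 3.1

Throughout, $\mathbf g$ is a standard Gaussian vector in $\mathbb R^n$. No constant depends on $n$.

**Definition A.1 (Width)** *A model has* width at most $\Gamma$ *if, for every example $(\mathbf x,\mathbf y)$ and every $d\in\{1,\dots,L\}$,*
$$\mathbf E\max_{\mathbf y':\ \ell^H(\mathbf y,\mathbf y')\le d}|\mathbf g^\top\Delta\mathbf f(\mathbf y')|\le\sqrt{\Gamma Ld}.\tag{3}$$

Eq. (3) then holds for all real $d>0$. Lemma A.2 reduces the theorem to showing that each row of the table bounds the width up to a constant factor.

### A.1 From width to generalization

**Lemma A.2** *If the width is at most $\Gamma>0$, then with probability at least $1-\delta$, for all $\mathbf w$ and $\gamma>0$,*
$$\mathbf E_D[\mathcal L]\le\mathbf E_S[\mathcal L^\gamma]+161\,\frac{1+\sqrt\Gamma\,\|\mathbf w\|/\gamma}{\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}} .$$

**Proof:** Replacing $\mathbf w$ by $\mathbf w/\gamma$, we may take $\gamma=1$. For an example and an error level $\tau\in(0,1]$, define
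$$M_\tau(\mathbf w)=\min_{\ell^H(\mathbf y,\mathbf y')\ge\tau L}\frac{\mathbf w^\top\Delta\mathbf f(\mathbf y')}{\ell^H(\mathbf y,\mathbf y')},\qquad
H_\tau(\mathbf g)=\max_{\ell^H(\mathbf y,\mathbf y')\ge\tau L}\frac{|\mathbf g^\top\Delta\mathbf f(\mathbf y')|}{\ell^H(\mathbf y,\mathbf y')}.$$
Then $|M_\tau(\mathbf w+\sigma\mathbf g)-M_\tau(\mathbf w)|\le\sigma H_\tau(\mathbf g)$. Split the assignments into the shells $2^i\tau L\le\ell^H<2^{i+1}\tau L$ and apply Eq. (3) to each:
$$\mathbf E H_\tau\le\sum_{i\ge0}\frac{\sqrt{\Gamma L\cdot2^{i+1}\tau L}}{2^i\tau L}\le5\sqrt{\Gamma/\tau}.$$
Put $\sigma_\tau=\frac1{40}\sqrt{\tau/\Gamma}$. By Markov's inequality, $P(\sigma_\tau H_\tau\ge1/2)\le1/4$. Define
$$u_\tau(\mathbf w)=P\big(M_\tau(\mathbf w+\sigma_\tau\mathbf g)\le\tfrac12\big),\qquad
\phi(\mathbf w)=\int_0^1\psi(u_\tau(\mathbf w))\,d\tau,$$
where $\psi(u)=\min\{1,\max\{0,2u-\frac12\}\}$.

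If $\mathcal L\ge\tau$, then $M_\tau(\mathbf w)\le0$, so $u_\tau\ge3/4$ and $\psi(u_\tau)=1$. If $\mathcal L^1<\tau$, then $M_\tau(\mathbf w)>1$, so $u_\tau\le1/4$ and $\psi(u_\tau)=0$. Hence
$$\mathcal L\le\phi\le\mathcal L^1.\tag{4}$$

Now fix a sample, index its examples by $i$, and let $\epsilon_i$ be independent uniform signs. We use the inequality $\mathbf E_Qh\le\mathrm{KL}(Q\|Q_0)+\ln\mathbf E_{Q_0}e^h$ with $Q=N(\mathbf w,\sigma_\tau^2I)$, $Q_0=N(0,\sigma_\tau^2I)$ and
$$h(\theta)=\lambda\sum_i\epsilon_i\Big[\mathbb 1\big(M_{\tau,i}(\theta)\le\tfrac12\big)-\tfrac12\Big].$$
The divergence is $\|\mathbf w\|^2/(2\sigma_\tau^2)$, and $\mathbf E_\epsilon e^{h(\theta)}\le e^{\lambda^2m/8}$ for each $\theta$. Jensen's inequality gives
$$\mathbf E_\epsilon\sup_{\|\mathbf w\|\le B}\sum_i\epsilon_iu_{\tau,i}(\mathbf w)\le\inf_{\lambda>0}\Big[\frac{B^2}{2\lambda\sigma_\tau^2}+\frac{\lambda m}8\Big]=\frac{B\sqrt m}{2\sigma_\tau}.$$
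Composition with the $2$-Lipschitz function $\psi$ at most doubles a Rademacher average (Mohri et al., 2018, Lemma 5.7). Integrating over $\tau$,
$$\frac1m\mathbf E_\epsilon\sup_{\|\mathbf w\|\le B}\sum_i\epsilon_i\phi_i(\mathbf w)\le\int_0^1\frac{B}{\sigma_\tau\sqrt m}\,d\tau=80B\sqrt{\Gamma/m}.\tag{5}$$

For a $[0,1]$-valued class, with probability at least $1-\delta$ every expectation exceeds its sample average by at most twice the Rademacher average plus $\sqrt{\ln(1/\delta)/(2m)}$ (Mohri et al., 2018, Theorem 3.3). Apply this for each $k=1,2,\dots$, with $B=k/\sqrt\Gamma$ and failure probability $2^{-k}\delta$. With probability at least $1-\delta$, for all $k$ and all $\|\mathbf w\|\le k/\sqrt\Gamma$,
$$\mathbf E_D\phi-\mathbf E_S\phi\le\frac{161k}{\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$
Choose $k=1+\lfloor\sqrt\Gamma\|\mathbf w\|\rfloor$ and use Eq. (4). ∎

For the rest of this appendix we fix $(\mathbf x,\mathbf y)$ and $d$, and drop $\mathbf x$ from the notation. Maxima over $\mathbf y'$ range over $\ell^H(\mathbf y,\mathbf y')\le d$.

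### A.2 Sums of local terms

**Lemma A.3** *Let $\mathbf a_i(\mathbf y')$ take at most $k_i$ values, where $k_i\ge2$, all of norm at most $r_i$. Suppose that for each $\mathbf y'$ at most $p$ of the vectors $\mathbf a_i(\mathbf y')$ are non-zero. Then*
$$\mathbf E\max_{\mathbf y'}\Big|\mathbf g^\top\sum_i\mathbf a_i(\mathbf y')\Big|\le\Big(6p\sum_ir_i^2\ln k_i\Big)^{1/2}.$$

**Proof:** Let $Z_i=\max_{\mathbf y'}|\mathbf g^\top\mathbf a_i(\mathbf y')|$. A standard normal $X$ has $\mathbf Ee^{X^2/4}=\sqrt2$. Jensen's inequality therefore gives $\mathbf EZ_i^2\le4r_i^2\ln(\sqrt2k_i)\le6r_i^2\ln k_i$. By Cauchy–Schwarz, the maximum in the statement is at most $(p\sum_iZ_i^2)^{1/2}$. Take expectations. ∎

**Row (c).** Order the variables as in the definition of $\kappa$. Let $\mathbf y^{[v]}$ agree with $\mathbf y'$ on the first $v$ variables and with $\mathbf y$ on the rest. Then
$$\Delta\mathbf f(\mathbf y')=\sum_v\big[\mathbf f(\mathbf y^{[v-1]})-\mathbf f(\mathbf y^{[v]})\big].$$
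Term $v$ has norm at most $\rho_v$ and vanishes if $y'_v=y_v$. Only cliques containing $v$ contribute to it, so it depends on $\mathbf y'$ only through $v$ and its earlier neighbors. It thus takes at most $V^\kappa$ values. Lemma A.3 with $p=d$ bounds the width by $6\rho^2\kappa\ln V$.

**Row (d).** Use the terms $\mathbf f_c(\mathbf y_c)-\mathbf f_c(\mathbf y'_c)$, with $r_c=2R_c$, $k_c=V^{|c|}$ and $p=qd$. Since $\sum_c|c|\le qL$, the width is at most $24q^2R_c^2\ln V$.

**Remark A.4** For fixed $L$ and $m\ge2$, Theorem 3.1 also holds with $\Gamma=(N_cR_c/L)^2\ln V_c\,\ln^2m$. Indeed, put $\Gamma_0=24(N_cR_c/L)^2\ln V_c$. Summing the bounds $\mathbf EZ_c\le(24R_c^2\ln V_c)^{1/2}$ over the cliques gives $\mathbf EH_\tau\le\sqrt{\Gamma_0}/\tau$. In the proof of Lemma A.2, take $\sigma_\tau=\tau/(8\sqrt{\Gamma_0})$ and integrate only over $\tau\ge m^{-1/2}$. The left inequality of Eq. (4) loses at most $m^{-1/2}$, and the bound in Eq. (5) becomes $4B\sqrt{\Gamma_0/m}\,\ln m$.

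### A.3 Pairwise networks

The matrix Khintchine inequality states that a symmetric $N\times N$ matrix $G$ whose entries are linear in $\mathbf g$ satisfies
$$\mathbf E\|G\|\le\sqrt{2\|\mathbf EG^2\|\ln(2N)}$$
in the spectral norm (Tropp, 2015, Theorem 4.1.1). We need a version whose hypothesis involves only the vectors being tested.

**Lemma A.5** *Let $G$ be as above and let $\alpha,\beta>0$. Let $\mathcal Z\subset\mathbb R^N$ be a finite set on which $\|\mathbf z\|^2\le\alpha$ and $\mathbf E\|G\mathbf z\|^2\le\beta$. Then*
$$\mathbf E\max_{\mathbf z\in\mathcal Z}|\mathbf z^\top G\mathbf z|\le\sqrt{8\alpha\beta\ln(2N)}.$$

**Proof:** Let $W=I+(\alpha/\beta)\mathbf EG^2$ and $\widetilde G=W^{-1/2}GW^{-1/2}$. On $\mathcal Z$ we have $\mathbf z^\top W\mathbf z\le2\alpha$, so $|\mathbf z^\top G\mathbf z|\le2\alpha\|\widetilde G\|$. Since $W^{-1}\preceq I$,
$$\mathbf E\widetilde G^2=W^{-1/2}\,\mathbf E[GW^{-1}G]\,W^{-1/2}\preceq W^{-1/2}\,\mathbf E[G^2]\,W^{-1/2}\preceq(\beta/\alpha)I.$$
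Apply the matrix Khintchine inequality to $\widetilde G$. ∎

If $A$ is a symmetric bilinear map into $\mathbb R^n$ and $G_{ij}=\mathbf g^\top A(\mathbf e_i,\mathbf e_j)$, then
$$\mathbf z^\top G\mathbf z=\mathbf g^\top A(\mathbf z,\mathbf z),\qquad\mathbf E\|G\mathbf z\|^2=\sum_i\|A(\mathbf e_i,\mathbf z)\|^2.$$

We next write the features of an arbitrary network as a polynomial. Encode $\mathbf y'$ by the vector $\mathbf z$ with coordinates $z_{v,a}=\mathbb 1(y'_v=a)$, for $a\ne y_v$. Then $\|\mathbf z\|^2=\ell^H(\mathbf y,\mathbf y')$. These vectors are the vertices of
$$\Pi=\Big\{\mathbf z\ge0:\ \sum_az_{v,a}\le1\text{ for all }v\Big\}.$$
For $\mathbf z\in\Pi$, draw labels independently, giving $v$ the label $a$ with probability $z_{v,a}$ and the label $y_v$ otherwise. Let $F(\mathbf z)$ be the expectation of $\Delta\mathbf f$.

The polynomial $F$ agrees with $\Delta\mathbf f$ at the vertices, vanishes at $0$, and has degree at most the size of the largest clique. Its partial derivative $\partial_{v,a}F$ is an expected difference between the features of two assignments that differ only at $v$. Hence
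$$\|\partial_{v,a}F(\mathbf z)\|\le\rho_v\qquad\text{for all }\mathbf z\in\Pi.\tag{6}$$

**Row (a).** In a pairwise network,
$$F(\mathbf z)=\sum_{v,a}z_{v,a}\,\partial_{v,a}F(0)+A(\mathbf z,\mathbf z)$$
for a symmetric bilinear map $A$. By Lemma A.3, the linear part contributes at most $\sqrt{6dL\rho^2\ln V}$ to the left side of Eq. (3).

We have $2A(\mathbf e_{v,a},\mathbf z)=\partial_{v,a}F(\mathbf z)-\partial_{v,a}F(0)$, so Eq. (6) gives $\|A(\mathbf e_{v,a},\mathbf z)\|\le\rho_v$. Lemma A.5 applies with $\alpha=d$, $\beta=VL\rho^2$ and $N\le LV$. The quadratic part therefore contributes at most $\sqrt{8dL\rho^2V\ln(2LV)}$, and the width is $O(\rho^2V\ln(LV))$.

**Row (b).** Here we use the full indicator vector $\chi(\mathbf y')\in\{0,1\}^{LV}$, with $\chi_{v,a}=\mathbb 1(y'_v=a)$ for all $a$. Set $\mathbf x_{uv}=0$ if $u=v$ or if $uv$ is not an edge. The edge features sum to $A(\chi,\chi)$, where
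$$A(\mathbf e_{u,a},\mathbf e_{v,b})=\tfrac12\mathbb 1(a=b)\,\mathbf e_a\otimes\mathbf x_{uv}.$$
Changing the label of $v$ in a constant assignment shows that $\|\sum_u\mathbf x_{uv}\|\le\rho_v$. The vectors $\mathbf x_{uv}$ have non-negative inner products, so for every assignment $\mathbf y'$,
$$\sum_{v,a}\|A(\mathbf e_{v,a},\chi(\mathbf y'))\|^2=\frac14\sum_{v,a}\Big\|\sum_{u:\,y'_u=a}\mathbf x_{uv}\Big\|^2\le\frac14\sum_v\Big\|\sum_u\mathbf x_{uv}\Big\|^2\le\frac{L\rho^2}4 .$$
By the triangle inequality, the vectors $\mathbf z=\chi(\mathbf y')-\chi(\mathbf y)$ satisfy the hypotheses of Lemma A.5 with $\alpha=2d$ and $\beta=L\rho^2$.

Let $\mathbf y^{v\to a}$ be $\mathbf y$ with the label of $v$ replaced by $a$. Since $A$ vanishes on pairs of coordinates belonging to the same variable,
$$\mathbf f(\mathbf y')-\mathbf f(\mathbf y)=\sum_v\big[\mathbf f(\mathbf y^{v\to y'_v})-\mathbf f(\mathbf y)\big]+A(\mathbf z,\mathbf z).$$
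Lemmas A.3 and A.5 bound the left side of Eq. (3) by $\sqrt{6dL\rho^2\ln V}+4\sqrt{dL\rho^2\ln(2LV)}$. The width is $O(\rho^2\ln(LV))$.

### A.4 Larger cliques

We now prove row (e). The constant $C_s$ may change from line to line. For a symmetric $l$-linear map $T$, let $T[\mathbf z^{l-i}]$ be the $i$-linear map obtained by putting $\mathbf z$ in $l-i$ slots. Let $\|\cdot\|_F$ be the Frobenius norm. Write $F(\mathbf z)=\sum_{l=1}^{2s}T_l[\mathbf z^l]$ with each $T_l$ symmetric.

**Derivatives.** We claim that every vertex $\mathbf z$ of $\Pi$ with $\|\mathbf z\|^2\le d$ satisfies
$$\|T_l[\mathbf z^l]\|^2\le C_s\,dL\rho^2,\qquad\|T_l[\mathbf z^{l-i}]\|_F^2\le C_sV^iL\rho^2\quad(1\le i\le l).\tag{7}$$

For any $\mathbf z\in\Pi$, the polynomial $\lambda\mapsto\partial_{v,a}F(\lambda\mathbf z)$ has degree less than $2s$. By Eq. (6) its norm on $[0,1]$ is at most $\rho_v$. By Lagrange interpolation, its coefficients $l\,T_l(\mathbf e_{v,a},\mathbf z,\dots,\mathbf z)$ have norm at most $C_s\rho_v$.

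A sum of at most $l-1$ points of $\Pi$ lies in $(l-1)\Pi$. The polarization identity therefore gives
$$\|T_l(\mathbf e_{v,a},\mathbf z_2,\dots,\mathbf z_l)\|\le C_s\rho_v\tag{8}$$
for $\mathbf z_2,\dots,\mathbf z_l\in\Pi$. By multilinearity the same holds on the difference set $\Pi-\Pi$. Summing Eq. (8) over the non-zero coordinates of a vertex and using Cauchy–Schwarz proves the first part of Eq. (7).

For the second part, let $\xi=\sum_v\pm\mathbf e_{v,a_v}$, with independent uniform signs and uniform labels $a_v\ne y_v$. Then $\xi\in\Pi-\Pi$, and its covariance is diagonal with entries at least $1/V$. In Eq. (8), put independent copies of $\xi$ in $i-1$ slots and $\mathbf z$ in the remaining ones. Taking the expected square gives
$$\|T_l[\mathbf z^{l-i}](\mathbf e_{v,a},\cdot)\|_F^2\le C_sV^{i-1}\rho_v^2.$$
Summing over $(v,a)$ proves the claim.

**Tensor powers.** Let $A$ be a symmetric $2s$-linear map from $\mathbb R^N$ to $\mathbb R^n$, let $r\ge s^2$ be an integer, and let $\mathbf t$ range over a finite set of unit vectors. We claim that
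$$\mathbf E\max_{\mathbf t}|\mathbf g^\top A[\mathbf t^{2s}]|\le\sqrt{8\beta\ln(2N^r)},\qquad
\beta=\max_{\mathbf t}\sum_{j=0}^s\Big(\frac{s^2}r\Big)^j\|A[\mathbf t^{2s-j}]\|_F^2.\tag{9}$$

View $\mathbf g^\top A$ as a symmetric matrix on $(\mathbb R^N)^{\otimes s}$. For an $s$-element set $U\subseteq\{1,\dots,r\}$, let $G_U$ act on $(\mathbb R^N)^{\otimes r}$ by this matrix on the factors in $U$ and by the identity on the rest. Let $G$ be the average of the $G_U$. Since $\|\mathbf t\|=1$,
$$\langle\mathbf t^{\otimes r},G\mathbf t^{\otimes r}\rangle=\mathbf g^\top A[\mathbf t^{2s}],\qquad
\mathbf E\langle G_U\mathbf t^{\otimes r},G_{U'}\mathbf t^{\otimes r}\rangle=\|A[\mathbf t^{2s-|U\cap U'|}]\|_F^2 .$$
For independent uniform $U$ and $U'$, the probability that $|U\cap U'|=j$ is at most $\binom sj(s/r)^j\le(s^2/r)^j$. So $\mathbf E\|G\mathbf t^{\otimes r}\|^2\le\beta$, and Lemma A.5 with $\alpha=1$ gives Eq. (9).

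**Combining the estimates.** Fix $l$. Add a coordinate numbered $0$, so that the dimension is $N\le LV$. Map each vertex with $\|\mathbf z\|^2\le d$ to the unit vector $\mathbf t=(t_0,\mathbf z/\sqrt{2d})$, where $t_0\in[2^{-1/2},1]$. Let $A$ be the symmetrization of $T_l\otimes\mathbf e_0^{\otimes(2s-l)}$, where $T_l$ ignores coordinate $0$. Then
$$|\mathbf g^\top T_l[\mathbf z^l]|\le2^s(2d)^{l/2}\,|\mathbf g^\top A[\mathbf t^{2s}]|.$$
Each term in the symmetrization assigns some number $i\le\min(j,l)$ of the $j$ free slots of $A[\mathbf t^{2s-j}]$ to $T_l$. Hence
$$\|A[\mathbf t^{2s-j}]\|_F^2\le\max_{0\le i\le\min(j,l)}(2d)^{i-l}\,\|T_l[\mathbf z^{l-i}]\|_F^2 .$$
Take $r=2s^2\lceil VL^{1-1/s}\rceil$. Then $(s^2/r)^j\le(s^2/r)^i$ and $2ds^2/r\le d^{1/s}/V$. Since $i\le s$, Eq. (7) yields $\beta\le C_s(2d)^{-l}dL\rho^2$. By Eq. (9),
$$\mathbf E\max_{\mathbf z}|\mathbf g^\top T_l[\mathbf z^l]|\le C_s\sqrt{dL\rho^2\,VL^{1-1/s}\ln(LV)}.$$
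Summing over $l$ proves row (e) and completes the proof of Theorem 3.1. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Reduction to shattering

In all the constructions, each variable has a label $0$, the true assignment is $\mathbf 0$, and $\mathbf f(\mathbf x,\mathbf 0)=0$. Let $|\mathbf y|$ be the number of non-zero labels.

We say that a model of sensitivity $O(1)$ *shatters* the inputs $j=1,\dots,J$ if for each $b\in\{0,1\}^J$ there is a vector $\mathbf w_b$ of norm $O(1)$ such that:

- (S0) if $b_j=0$, then $\mathbf w_b^\top\mathbf f(j,\mathbf y)\le-2|\mathbf y|$ for all $\mathbf y$;
- (S1) if $b_j=1$, then every maximizer of $\mathbf w_b^\top\mathbf f(j,\mathbf y)$ has $|\mathbf y|=L$.

These conditions imply $\mathcal L(\mathbf w_b,j,\mathbf 0)=\mathcal L^1(\mathbf w_b,j,\mathbf 0)=b_j$.

**Lemma B.1** *If a model shatters $J$ inputs, then the conclusion of Theorem 4.1 holds on the same network.*

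**Proof:** Rescale the features and the weights so that $\rho\le1$. Take $2\Lambda$ copies of the inputs, with features in mutually orthogonal subspaces, and let $D$ be uniform on the resulting $N=2\Lambda J$ inputs. Every $0/1$ pattern of losses is attained by weights of squared norm $O(\Lambda)$.

Let $m_x$ be the number of times input $x$ occurs in $S$. Assign loss $1$ exactly to the inputs with $m_x<m/N$. The gap is then
$$Z=\frac1{2m}\sum_x|m_x-m/N|.$$
If $m\le N/2$, then $Z\ge1/2$.

Otherwise the binomial variable $m_x$ has variance $\sigma^2\ge m/(2N)\ge1/4$. Its fourth central moment is at most $\sigma^2+3\sigma^4\le7\sigma^4$. Hölder's inequality gives $\mathbf E|m_x-m/N|\ge\sigma/\sqrt7$. Thus $\mathbf EZ\ge N\sigma/(2\sqrt7m)$, while $\mathbf EZ^2\le(N\sigma/2m)^2$. By the Paley–Zygmund inequality, $Z\ge\frac12\mathbf EZ$ with probability at least $1/28$. Finally, $N\sigma/m\ge\sqrt{J\Lambda/m}$. ∎

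### B.2 Pairwise networks and single cliques

**Part (a).** Use the labels $\{0,1,-1\}$. Index the orthogonal rows $\mathbf h_b\in\{\pm1\}^L$ of a Hadamard matrix by $b\in\{0,1\}^J$, and put
$$\mathbf f(j,\mathbf y)=-|\mathbf y|\,\mathbf e_*+\frac1L\sum_{b:\,b_j=1}(\mathbf h_b^\top\mathbf y)^2\,\mathbf e_b,\qquad\mathbf w_b=2\mathbf e_*+3\mathbf e_b,$$
where $\mathbf e_*$ is one further coordinate vector. This model is pairwise. If $\mathbf y$ and $\mathbf y'$ differ in one label, then
$$\sum_b\big[(\mathbf h_b^\top\mathbf y)^2-(\mathbf h_b^\top\mathbf y')^2\big]^2\le4\sum_b\big(\mathbf h_b^\top(\mathbf y+\mathbf y')\big)^2=4L\|\mathbf y+\mathbf y'\|^2\le16L^2 .$$
So $\rho^2\le17$.

If $b_j=0$, the score is $-2|\mathbf y|$. If $b_j=1$, the score equals $L$ at $\mathbf h_b$. It is always at most $-2|\mathbf y|+3|\mathbf y|^2/L$, which is less than $L$ when $|\mathbf y|<L$. This proves (S0) and (S1).

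**Part (b).** Let $Q=V-1\ge2$. A Hamming ball of radius $\kappa/4$ in $\{1,\dots,Q\}^\kappa$ has at most $(1.76\,(Q-1)^{1/4})^\kappa\le Q^{7\kappa/8}$ points. Greedy selection therefore gives words $\mathbf y^b$, for $b\in\{0,1\}^J$, at pairwise distance greater than $\kappa/4$, where
$$J=\max\{1,\lfloor(\kappa/8)\log_2Q\rfloor\}.$$
Put
$$\mathbf f(j,\mathbf y)=-|\mathbf y|\,\mathbf e_*+\sum_{b:\,b_j=1}\big(\kappa/8-\ell^H(\mathbf y,\mathbf y^b)\big)_+\,\mathbf e_b,\qquad\mathbf w_b=2\mathbf e_*+24\mathbf e_b.$$
At most one summand is non-zero at any $\mathbf y$, so $\rho^2\le3$. Condition (S0) is immediate. If $b_j=1$, the score is $\kappa$ at $\mathbf y^b$. It is at most $\kappa-22d$ at distance $d<\kappa/8$ from $\mathbf y^b$, and at most $0$ elsewhere. This proves (S1).

### B.3 Triples and large label sets

Parts (c) and (d) share one construction, with clique size $k=3$ and $k=2$ respectively. We use two published results.

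**Theorem B.2 (Efremenko, 2012; Dvir and Gopi, 2016)** *For $k\in\{2,3\}$ and every $M$ there is a code $\mathrm{Enc}:\{0,1\}^M\to\Sigma^N$ with $\ln(N|\Sigma|)\le M^{o(1)}$ and the following property. For each $i$, a randomized non-adaptive decoder reads $k$ positions, each uniformly distributed, and outputs a bit. On a codeword it always outputs message bit $i$. For $k=3$ one can take $\Sigma=\mathbb F_{512}$.*

For $k=2$ this is the two-server retrieval scheme of Dvir and Gopi, with the codeword listing the answers to all queries. In both constructions the encoder is linear over a fixed finite ring. For fixed randomness, each decoder is a linear map followed by a test for zero. They therefore have circuits of size polynomial in $M$, $N$ and $\ln|\Sigma|$.

**Theorem B.3 (Dinur, 2007; see also Goldreich and Meir, 2007)** *There are a constant $\eta>0$ and a finite alphabet $\Sigma_0$ such that every satisfiable Boolean circuit has a system of constraints, of polynomial size, with the following properties. Each constraint involves at most two variables, drawn from the input bits and from auxiliary $\Sigma_0$-valued variables. For an accepted input, some auxiliary assignment satisfies all the constraints. For any input and any auxiliary assignment, the fraction of violated constraints is at least $\eta$ times the relative Hamming distance from the input to the accepted set.*

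We also use binary linear codes of constant rate and constant relative distance. After decreasing $\eta$, we may assume that their relative distance is at least $\eta$.

**A testable code.** Let $E:\{0,1\}^J\to\{0,1\}^M$ be such a linear code, with $M=O(J)$ and $E(b)_j=b_j$ for $j\le J$. Put $u^b=\mathrm{Enc}(E(b))$. For $u\in\Sigma^N$, let $p_i(u)$ be the expectation of $(-1)^{\text{output}}$ for decoder $i$. Then $p_i$ is a sum of functions of at most $k$ symbols, and $p_i(u^b)=(-1)^{E(b)_i}$. Changing one symbol changes $p_i$ by at most $6/N$.

Represent each symbol of $\Sigma$ by a word of a binary linear code of the same kind. The binary strings that represent the words $u^b$ are recognized by a circuit of polynomial size, which decodes $b$, re-encodes it and compares. Apply Theorem B.3 to this circuit, and let $\mathrm{rej}(u,\pi)$ be the fraction of constraints violated under the auxiliary assignment $\pi$.

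Each input bit is a function of one symbol, so each constraint involves at most two of the variables in $(u,\pi)$. For each $b$, some $\pi$ has $\mathrm{rej}(u^b,\pi)=0$. In general,
$$\mathrm{rej}(u,\pi)\ge\eta^2\min_b\ell^H(u,u^b)/N.\tag{10}$$

**A score that reads $b_j$.** With $\mu=6(1+1/\eta)/\eta^2$, define
$$\Phi(j,u,\pi)=\Big(-p_j(u)-\frac1\eta-\mu\,\mathrm{rej}(u,\pi),\ \ \frac{(p_i(u))_{i\le M}}{\eta\sqrt M}\Big),\qquad
\mathbf a_b=\Big(1,\ \frac{((-1)^{E(b)_i})_{i\le M}}{\sqrt M}\Big).$$
Both vectors have norm $O(1)$. Their inner product is $h(u)-\mu\,\mathrm{rej}(u,\pi)$, where
$$h(u)=-p_j(u)+\frac1\eta\Big[\frac1M\sum_i(-1)^{E(b)_i}p_i(u)-1\Big].$$
We have $h(u^b)=2b_j-1$. For $b'\ne b$, the distance of $E$ gives $h(u^{b'})\le1-2=-1$. Changing one symbol changes $h$ by at most $\mu\eta^2/N$. By Eq. (10), $\mathbf a_b^\top\Phi$ is therefore at most the value of $h$ at the word $u^{b'}$ nearest to $u$. It follows that
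$$\max_{u,\pi}\mathbf a_b^\top\Phi(j,u,\pi)=2b_j-1.\tag{11}$$

**Equalizing the sensitivities.** Let $N'$ be the number of variables in $(u,\pi)$. Changing variable $i$ moves $\Phi$ by at most $\lambda_i$, where $\lambda_i$ is $\mu$ times the fraction of constraints involving $i$, plus $O(1/N)$ if $i$ is a symbol of $u$. Thus $\sum_i\lambda_i=O(1)$.

Replace variable $i$ by $1+\lfloor\lambda_iN'\rfloor$ copies. These copies are the $L=O(N')$ variables of the network. Each takes the values of its original and a new label $0$, which is read as some fixed original value. Let $\Psi(j,\mathbf y)$ be $L$ times the expectation of $\Phi(j,\cdot)$ when each original variable is read from an independent, uniformly chosen copy.

Then $\Psi$ is a sum of functions of at most $k$ labels, and $\|\Psi\|=O(L)$. Changing one label moves it by at most $L/N'=O(1)$. By Eq. (11), the function $P(\mathbf y)=\mathbf a_b^\top\Psi(j,\mathbf y)$ has maximum $P^*=(2b_j-1)L$, attained at an assignment with no zero labels.

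**The model.** Let $\nu=O(1)$ bound the change in $P$ caused by one label, for all $b$ and $j$. Write $t=|\mathbf y|/L$, let $\mathbf e_*$ be the first coordinate vector, and put
$$\mathbf f(j,\mathbf y)=\Psi(j,\mathbf y)-(1-t)\Psi(j,\mathbf 0)-\nu Lt(1-t)\,\mathbf e_*,\qquad\mathbf w_b=2\mathbf a_b.$$
The added terms are pairwise and have sensitivity $O(1)$, and $\mathbf f(j,\mathbf 0)=0$.

Average the inequalities $P(\mathbf y)\le P(\mathbf 0)+\nu Lt$ and $P(\mathbf y)\le P^*$ with weights $1-t$ and $t$. This gives
$$\mathbf w_b^\top\mathbf f(j,\mathbf y)\le2tP^*=2(2b_j-1)\,|\mathbf y|,$$
with equality at some assignment with $|\mathbf y|=L$. Conditions (S0) and (S1) follow.

Finally, $L$ is polynomial in $M$, $N$ and $\ln|\Sigma|$, and $V=1+\max\{|\Sigma|,|\Sigma_0|\}$. So $\ln(LV)\le J^{o(1)}$, and $V$ is constant when $k=3$. Lemma B.1 completes the proof. ∎
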